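# Exact Learning of Pushdown Equational Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A data type is specified by saying which sequences of its operations produce equal objects. An implementation presents this *theory* by finitely many equations, which usually involve *hidden* symbols for the internal representation. A learner that sees only equations between visible ground terms must discover the recursive structure that these symbols provide.

This paper shows that this can be done efficiently whenever the hidden representation is a stack. A randomized algorithm is given which exactly learns every *pushdown theory* from ground equation queries and equivalence queries. Its running time is polynomial in the size of the presentation and the length of the longest counter-example, with no bound on the number of hidden symbols or on the depth of variables. As a consequence, the language of a deterministic pushdown automaton with any number of states can be learned in polynomial time from equivalence queries and tests of whether two runs end in the same configuration. It is also shown that the learner must invent symbols of its own, and that the result fails for two stacks if one-way functions exist.

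## 1. Introduction

Equations can serve both as the specification of a program and as the program itself, so learning a set of equations from its ground consequences is a kind of program synthesis. Caulfield and Tiwari, in *Exact Learning of Equational Theories*, studied this problem in the query model of Angluin (1987a). Their learner asks whether two ground terms are equal, and it proposes hypotheses that are answered by counter-examples. It learns non-collapsing shallow theories over a fixed signature in polynomial time, and they suggest that this is close to the most expressive class one can hope to learn. However, a shallow equation has no variable below depth one. The law $pop(push(x)) \approx x$ is already not shallow. Their presentations also have no hidden symbols, whereas a program normally has an internal representation that its user never sees.

Grammatical inference has met the same obstacle. General context-free grammars can be learned if the teacher exposes their hidden structure, by answering queries about nonterminals (Angluin, 1987b) or about the shapes of derivation trees (Sakakibara, 1990). Some algorithms for subclasses of pushdown automata are shown the stack (Michaliszyn and Otop, 2022) or the value of a counter (Bruyère et al., 2022). Without such information, polynomial-time algorithms are known for restricted classes. These include simple deterministic languages (Ishizaka, 1990), congruential grammars (Clark, 2010), Church–Rosser Thue systems with a finite quotient (Siromoney et al., 1993) and, given minimal counter-examples, deterministic one-counter automata (Mathew et al., 2025).

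The aim of this paper is to show that the query used by Caulfield and Tiwari, a yes/no test of equality, is enough to learn a hidden stack. The visible operations are unary, and each rewrites the top of a hidden word. The learner is not told the stack alphabet, the height of any stack, or which operations push and which pop. The same operation may do either, depending on the hidden word.

The main result, Theorem 5, is a randomized polynomial-time algorithm for all such theories. Its hypotheses are context-free grammars that generate equations, and its final hypothesis can be turned into a finite equational presentation. Theorem 9 applies it to deterministic context-free languages. To our knowledge, this is the first polynomial-time algorithm for that whole class whose teacher supplies neither parse structure nor stack information beyond equality of configurations. The result is incomparable with that of Caulfield and Tiwari, who allow visible symbols of higher arity and use presentations over the visible signature as hypotheses.

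The difficulty is to recognize when a computation stays above a given level of the stack. A level can be left through many configurations, one for each state of the automaton, and guessing all of them takes exponential time. Our learner instead keeps a set of *walls*, which is meant to contain these configurations along with many irrelevant ones. We prove that irrelevant walls cost only polynomially many extra counter-examples. We then show that a randomly chosen counter-example is likely to reveal something that is still missing, among a set of candidates whose size bound does not depend on the current number of walls.

Several ingredients come from earlier work. The self-similarity of pushdown graphs is due to Muller and Schupp (1985), and to Caucal (1992) for prefix rewriting. Proposing many productions and deleting those blamed for a false derivation goes back to Shapiro (1983), Angluin (1987b) and Ishizaka (1990). Collecting a few needed objects together with a controlled amount of waste is reminiscent of the sampling algorithm of Clarkson (1995).

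## 2. Notation and Background

### Terms and Presentations

We use the standard notions of equational logic and rewriting (Baader and Nipkow, 1998). The *visible* signature consists of a non-empty set $\Sigma$ of unary symbols and a constant $e$. Unary symbols are written in postfix form, so $xab$ means $b(a(x))$. The visible ground term $eu$ is identified with the word $u \in \Sigma^*$. The empty word is $\epsilon$. A *factor* of a word is a contiguous subword, possibly empty.

A *pushdown presentation* $E$ also has hidden symbols: a set $\Gamma$ of unary symbols, a constant $\bot$, and a set $K$ of constants called *sinks*. It consists of:

- one equation $e \approx \bot\iota$, where $\iota \in \Gamma^*$;
- finitely many *rules* $x\ell a \approx xr$ or $x\ell a \approx k$, where $\ell \in \Gamma^+$, $r \in \Gamma^*$, $a \in \Sigma$ and $k \in K$;
- the equations $ka \approx k$ for all $k \in K$ and $a \in \Sigma$.

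A *configuration* is an element of $\Gamma^* \cup K$, where the word $\sigma$ stands for the term $\bot\sigma$. A rule for $a$ *applies* to $\sigma$ if its word $\ell$ is a suffix of $\sigma$. We require that at most one rule for each letter applies to any word. The resulting configuration is written $\sigma \cdot a$, and $k \cdot a := k$. This extends to $z \cdot u$ for configurations $z$ and words $u \in \Sigma^*$. We also require that $\iota \cdot u$ is defined for every $u$.

Read from left to right, $E$ is an orthogonal rewriting system in which each step removes a visible symbol. It is therefore convergent, and

$$u \approx_E v \iff \iota \cdot u = \iota \cdot v.$$

The set of these visible ground equations is a *pushdown theory*. The *size* $n$ of $E$ is $|\Sigma| + |\Gamma|$ plus the number of symbol occurrences in $E$. A finite control is represented by keeping the state as the last symbol of the configuration.

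**Example 1** *Let $\Sigma := \{a,b,c,d\}$, $\Gamma := \{o,s,t\}$, $K := \{k\}$ and $\iota := o$. For each $Z \in \Gamma$ take the rules $xZa \approx xZs$ and $xZb \approx xZt$. Add $xsc \approx x$ and $xtd \approx x$, and let $c$ and $d$ lead to $k$ from the other top symbols. Then $abdc \approx_E \epsilon$ and $ad \approx_E bc$, but $ab \not\approx_E ba$.*

### Hypotheses and Queries

Let $\bar\Sigma$ be a disjoint copy of $\Sigma$. For $v = a_1 \cdots a_j$, let $\bar v := \bar a_j \cdots \bar a_1$. We encode the equation $u \approx v$ by the word $u\bar v$. A *hypothesis* is a context-free grammar over $\Sigma \cup \bar\Sigma$. It asserts the equations whose encodings it generates, and words outside $\Sigma^*\bar\Sigma^*$ are ignored. The learner is given only $\Sigma$, and it may ask two kinds of queries.

- *Equation Query:* Given $u, v \in \Sigma^*$, the oracle says whether $u \approx_E v$. This is the membership query of Caulfield and Tiwari.
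- *Equivalence Query:* The oracle accepts a hypothesis if it asserts exactly the equations of the theory. Otherwise it returns a true equation that is not asserted (a *positive* counter-example) or a false one that is asserted (a *negative* counter-example).

The choice of counter-example may depend on everything that has happened so far, including the learner's past random choices.

## 3. Properties of Pushdown Theories

This section describes how the graph of configurations repeats itself away from an arbitrary finite set. The learner never computes the regions and sets of stack words defined here. They are used only in the analysis. The four lemmas are proved in the appendix.

### 3.1 Walks and Regions

A *walk* with label $y_1 \cdots y_j \in \Sigma^*\bar\Sigma^*$ is a sequence of configurations $z_0, \ldots, z_j$ such that $z_{i-1} \cdot a = z_i$ when $y_i = a$, and $z_i \cdot a = z_{i-1}$ when $y_i = \bar a$. Its *interior* is $z_1, \ldots, z_{j-1}$.

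A walk from $z$ to $z'$ with label $u\bar v$ exists exactly when $z \cdot u = z' \cdot v$. It is then unique, and it consists of the run of $u$ from $z$ and the run of $v$ from $z'$. In particular, a word $w = u\bar v$ encodes a true equation exactly when it labels a walk from $\iota$ to $\iota$. We call this walk $\pi_w$.

Let $S$ be the set of proper suffixes, including $\epsilon$, of the words $\ell$ in the rules. For $\gamma \in \Gamma^*$ and $k \in K$ we use the convention $\gamma k := k$. Define

$$R := (\Gamma^* \setminus S) \cup K.$$

We call $\gamma R$ the *region* above $\gamma$, and we call the elements of $\gamma S$ its *exits*. The *translation* $\tau_{\gamma,\delta} : \gamma R \to \delta R$ is the bijection that sends $\gamma\alpha$ to $\delta\alpha$ for each $\alpha \in R$. It fixes the sinks.

Let $B \subseteq R$ consist of the sinks and of all words $\beta\beta' \notin S$ such that each of $\beta$ and $\beta'$ is a factor of some word $\ell$ or $r$ in the rules. Then $|S| \le n$ and $|B| \le n^4 + n$.

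**Lemma 1** *Let $z \in \gamma R$.*

*(a) If $z \cdot a$ is defined, then either $z \cdot a \in \gamma S$, or $z \cdot a \in \gamma R$ and $\tau_{\gamma,\delta}(z) \cdot a = \tau_{\gamma,\delta}(z \cdot a)$ for every $\delta$. Hence translations map walks within a region to walks with the same label.*

*(b) If a step in either direction joins $z$ to a configuration outside $\gamma R$, then $z \in \gamma B$.*

### 3.2 Walls and Excursions

Fix a finite set $\Lambda$ of configurations with $\iota \in \Lambda$. Its elements are called *walls*. A walk is *clear* if it has at least one step and its interior contains no wall. Let $Cl(z,z')$ be the set of labels of clear walks from $z$ to $z'$. Cutting a walk between walls at every wall it visits divides it into clear walks, called its *pieces*.

Let $T$ be the set of prefixes of the walls that are not sinks, and define

$$F := T\Gamma \setminus T, \qquad C := K \cup T \cup FS \cup FB.$$

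We call $C$ the *core*. It contains every wall. An *excursion* is a walk of at least two steps whose ends are in the core and whose interior is disjoint from the core.

**Lemma 2** *(a) If $\gamma \in F$, then every wall in $\gamma R$ is a sink.*

*(b) Every excursion lies within $\gamma R$ for some $\gamma \in F$. It runs from $\gamma\alpha$ to $\gamma\alpha'$, where $\alpha, \alpha' \in B$ are not both sinks. In particular, one of its ends is not a wall.*

### 3.3 Copy Productions

The learner generalizes by guessing that $Cl(\lambda,\lambda') \subseteq Cl(z,z')$, where $\lambda$ and $\lambda'$ are walls. We write this guess as a *copy production* $[z,z'] \to [\lambda,\lambda']$. A *witness* against it is a clear walk from $\lambda$ to $\lambda'$ whose label is not in $Cl(z,z')$.

The production is *faithful at* $\delta$ if $\lambda, \lambda' \in \delta R$ and, for some $\gamma \in F$, we have $z = \tau_{\delta,\gamma}(\lambda)$ and $z' = \tau_{\delta,\gamma}(\lambda')$. A faithful production can be wrong, but only for one reason.

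**Lemma 3** *Every witness against a production that is faithful at $\delta$ visits an element of $\delta S \setminus \Lambda$.*

**Example 2** *In Example 1, $S = \{\epsilon\}$. Let $\Lambda := \{o, osss\}$. Then $ot \in F$, and the production $[ots,ots] \to [osss,osss]$ is faithful at $oss$. The walk with label $ccaa$ from $osss$ to itself is a witness against it, since $ots \cdot ccaa = k$. This walk visits the exit $oss$. Once $oss$ is made a wall, the production has no witness.*

A *name* of a configuration $z$ is a word $u$ with $\iota \cdot u = z$. Let $U$ be the set of suffixes of the walls that are not sinks, and let $D := C \cup FU$. Section 4 shows that $D$ contains all the configurations that the learner needs to name.

**Lemma 4** *Suppose each wall $\lambda$ has a name $u_\lambda$, and let $h := \sum_{\lambda \in \Lambda}(|u_\lambda|+1)$. Then $|D| \le 6n^6h^2$.*

## 4. Learning From Queries and Counter-Examples

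This section proves the main result.

**Theorem 5** *There are a randomized algorithm and a polynomial $p$ such that the following hold for every pushdown presentation of size $n$ and every oracle for its theory.*

*(a) With probability 1, the algorithm halts with a hypothesis that asserts exactly the equations of the theory.*

*(b) For every $\eta \in (0,1)$, with probability at least $1-\eta$, the time used up to any point of the run is at most $p(n, m, \log(1/\eta))$, where $m$ is the length of the longest counter-example received up to that point.*

The learner refers to configurations by their names and compares them by equation queries. It can therefore decide whether $y \in Cl(z,z')$ in polynomial time. One query checks that the walk exists, and further queries compare its interior with the walls.

### 4.1 The Hypothesis

The learner keeps three sets of named configurations, $A \subseteq \Lambda \subseteq V$. The elements of $A$ are called *anchors*, and $\Lambda$ is the set of walls. The hypothesis $G$ has a nonterminal $[z,z']$ for all $z,z' \in V$, which is intended to generate words of $Cl(z,z')$. It also has a nonterminal $[\lambda]$ for each wall. The start symbol is $[\iota]$, and the productions are:

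- **(P1)** $[z, z \cdot a] \to a$ and $[z \cdot a, z] \to \bar a$, whenever $z$ and $z \cdot a$ are in $V$;
- **(P2)** $[z,z''] \to [z,z'][z',z'']$, for $z,z'' \in V$ and $z' \in V \setminus \Lambda$;
- **(P3)** every copy production $[z,z'] \to [\lambda,\lambda']$ that has not been deleted, for $z,z' \in V$ and $\lambda,\lambda' \in \Lambda$;
- **(P4)** $[\lambda] \to [\lambda,\lambda'][\lambda']$ for $\lambda,\lambda' \in \Lambda$, and $[\iota] \to \epsilon$.

**Lemma 6** *Given a negative counter-example $w$, the learner can find in polynomial time a copy production of $G$ and a witness against it whose label is a factor of $w$.*

**Proof** Parse $w$ to obtain a derivation tree in which no chain of unit productions repeats a nonterminal. This tree has polynomial size, and the yield of each node is in $\Sigma^*\bar\Sigma^*$. Call a node labelled $[z,z']$ *correct* if its yield is in $Cl(z,z')$.

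If all such nodes were correct, the productions (P4) at the top of the tree would give a walk from $\iota$ to $\iota$ with label $w$. So some node is incorrect, and we test all of them to find a lowest one. It does not use (P1). It does not use (P2), since two clear walks joined at a non-wall form a clear walk. It therefore uses a copy production, and its correct child supplies the witness. ■

### 4.2 The Algorithm

For $w = u\bar v$, define

$$N(w) := \{\, z \cdot y \mid z \in A,\ y \text{ is a factor of } u \text{ or of } v \,\}.$$

This set depends on the anchors but not on the other walls. It contains every configuration on a walk between anchors whose label is a factor of $w$.

Initially $A := \Lambda := \{\iota\}$. The algorithm runs in phases $i = 1, 2, \ldots$, and phase $i$ proceeds as follows.

1. Set $V := \Lambda$ and forget all earlier deletions. Compute $h$ as in Lemma 4, and let $t_i$ be the least power of two with $t_i \ge 12\, i^6h^2$.
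2. Pose $G$ as an equivalence query, repeatedly, until $t_i$ positive counter-examples have been received in this phase.
    - If $G$ is accepted, return it.
    - On a negative counter-example, apply Lemma 6, delete the production found, and store its witness.
    - On a positive counter-example $w$, add $N(w)$ to $V$.
3. Choose one of the $t_i$ positive counter-examples uniformly at random. Call it $w$, and *promote* it:
    - For each deleted production whose four configurations all lie in $N(w)$, add the configurations of its witness to $\Lambda$.
    - Then add the configurations of $\pi_w$ to both $A$ and $\Lambda$.

The sets $A$ and $\Lambda$, and hence $T$, $F$, $C$ and $D$, do not change during step 2.

### 4.3 Measuring Progress

A *kind* is a pair $(\alpha,\alpha') \in B^2$ whose members are not both sinks. It *occurs* in a set of configurations if that set contains $\delta\alpha$ and $\delta\alpha'$ for some $\delta \in \Gamma^*$. When a kind first occurs in $A$, we fix one such $\delta$ for the rest of the run and call it the *base* of the kind. Every base is in $T$, because it is a prefix of an anchor that is not a sink. Define

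$$\Phi := \sum_{\text{kinds occurring in } A} \bigl(1 + |\delta S \cap \Lambda|\bigr),$$

where $\delta$ is the base of the kind. The value of $\Phi$ never decreases, and it is at most $\Phi_{\max} := (n^4+n)^2(n+1)$.

At the start of step 3, call a positive counter-example of the phase *idle* if promoting it would leave $\Phi$ unchanged. The learner cannot recognize idle counter-examples, but there are few of them.

**Lemma 7** *At most $|D|$ of the positive counter-examples received in a phase are idle.*

**Proof** Let $w$ be idle. We show that, when $w$ was received, $N(w)$ contained an element of $D \setminus V$. This proves the lemma, since each idle counter-example then enlarges $V \cap D$.

Because $w$ is idle, two facts hold.

1. Every kind that occurs among the configurations of $\pi_w$ already occurs in $A$.
2. No production that is faithful at a base and has all four configurations in $N(w)$ was deleted during the phase. Otherwise, by Lemma 3, promotion would make a new exit of that base into a wall.

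Assume for contradiction that $N(w) \cap D \subseteq V$ when $w$ was received. We show that the grammar $G$ posed at that moment generates $w$.

Call a walk a *replica* if it is $\pi_w$, or if both of its ends are anchors and it equals $\tau_{\theta,\delta}(\pi_0)$, where $\delta \in T$ and $\pi_0$ is a subwalk of $\pi_w$ lying within $\theta R$. A replica joins two anchors and its label is a factor of $w$, so all its configurations are in $N(w)$.

*Claim. If a piece of a replica $\pi$ runs from $\lambda$ to $\lambda'$, then $[\lambda,\lambda']$ derives its label in $G$.*

We use induction on the length of $\pi$. Cut the piece at each of its visits to the core. The configurations at the cuts are in $N(w) \cap C \subseteq V$, and those in the interior of the piece are not walls. By (P2), it suffices to show that the label of each part is derived by the nonterminal for its two ends. For a part with one step, this holds by (P1).

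Any other part is an excursion $\xi$. By Lemma 2, it lies within $\gamma R$ for some $\gamma \in F$, and it runs from $\gamma\alpha$ to $\gamma\alpha'$ for a kind $(\alpha,\alpha')$. One end of $\xi$ is not a wall, so $\xi$ is shorter than $\pi$.

We next show that $\xi = \tau_{\theta',\gamma}(\xi_0)$ for some subwalk $\xi_0$ of $\pi_w$ lying within a region $\theta'R$. If $\pi = \pi_w$, take $\theta' := \gamma$. Otherwise $\pi = \tau_{\theta,\delta}(\pi_0)$ with $\delta \in T$. An end of $\xi$ that is not a sink has both $\delta$ and $\gamma$ as prefixes. Since $T$ is prefix-closed and $\gamma \notin T$, we have $\gamma = \delta\beta$ for some $\beta$. Take $\xi_0 := \tau_{\delta,\theta}(\xi)$ and $\theta' := \theta\beta$.

The ends of $\xi_0$ are $\theta'\alpha$ and $\theta'\alpha'$. By fact 1, the kind $(\alpha,\alpha')$ has a base $\delta' \in T$. The walk

$$\pi' := \tau_{\gamma,\delta'}(\xi) = \tau_{\theta',\delta'}(\xi_0)$$

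joins the anchors $\delta'\alpha$ and $\delta'\alpha'$. It is thus a replica, and it is shorter than $\pi$.

Let the pieces of $\pi'$ run from $\lambda_{j-1}$ to $\lambda_j$ with labels $y_j$, for $1 \le j \le q$. By the inductive hypothesis, $[\lambda_{j-1},\lambda_j]$ derives $y_j$. Each $\lambda_j$ is in $N(w)$, since $\pi'$ is a replica. Let $z_j := \tau_{\delta',\gamma}(\lambda_j)$. This configuration lies on $\xi$, so it is in $N(w)$. It is also in $K \cup FU \subseteq D$, so it is in $V$.

The production $[z_{j-1},z_j] \to [\lambda_{j-1},\lambda_j]$ is faithful at the base $\delta'$. By fact 2 it belongs to $G$, and so $[z_{j-1},z_j]$ derives $y_j$. The configurations $z_1, \ldots, z_{q-1}$ are in the interior of $\xi$, so they are not walls. By (P2), $[z_0,z_q]$ derives $y_1 \cdots y_q$, which is the label of $\xi$. This proves the claim.

Applying the claim to $\pi_w$ and using (P4), we find that $G$ generates $w$. This is impossible for a positive counter-example. ■

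### 4.4 Bounding the Running Time

**Proof of Theorem 5** We first bound the cost of the first $i$ phases, assuming that the counter-examples received have length at most $m$.

A promotion adds at most $m+1$ anchors, each with a name of length at most $m$. So $|A| \le 1 + i(m+1)$ and $|N(w)| \le |A|(m+1)^2$, and the elements of $N(w)$ have names of length at most $2m$.

A witness used in a promotion has at most $m$ steps and has both ends in $N(w)$. Its configurations therefore have names of length at most $3m$, and these are the names the learner stores. A promotion adds at most $(m+1)(1+|N(w)|^4)$ walls. *This bound does not involve $|\Lambda|$*, so it does not compound from one phase to the next. Hence $|\Lambda|$, $h$ and $t_i$ are bounded by a fixed polynomial in $i$ and $m$.

Within a phase, $|V| \le |\Lambda| + t_i|A|(m+1)^2$. Each negative counter-example deletes a production, so there are at most $|V|^2|\Lambda|^2$ of them. Thus every phase is finite, and the time used up to any point of phase $i$ is bounded by a fixed polynomial in $i$, $m$ and $|\Sigma|$.

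It remains to bound the number of phases. If $i \ge n$, then $t_i \ge 2|D|$ by Lemma 4. By Lemma 7, whatever has happened before step 3, the random choice increases $\Phi$ with probability at least $1/2$. Let $j := \lceil 4\Phi_{\max} + 8\ln(1/\eta) \rceil$. If $n+j$ phases are completed, then at most $\Phi_{\max} \le j/4$ of the last $j$ promotions increased $\Phi$. By comparison with $j$ fair coin tosses and Hoeffding's inequality, this has probability at most $\exp(-j/8) \le \eta$. This gives (b). It also gives (a), since $\eta$ is arbitrary and the algorithm returns only an accepted hypothesis. ■

### 4.5 Assembling a Presentation

The final grammar can be expressed in equational logic, using hidden symbols chosen by the learner.

**Proposition 8** *From a correct hypothesis one can compute, in polynomial time, a finite set $\hat E$ of equations whose visible ground consequences are exactly the target theory.*

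**Proof** Construct a grammar in Chomsky normal form, with start symbol $I$, for the non-empty words of $\Sigma^*\bar\Sigma^*$ that the hypothesis generates. Introduce binary symbols $f_X$ and $g_X$ for each nonterminal $X$, and a symbol $P$ for each production. In prefix notation, with variables $s$, $t$ and $x$, let $\hat E$ contain $f_I(t,e) \approx g_I(t,e)$ and the following equations:

- for $P : X \to YZ$, the equations $f_X(P(s,t),x) \approx f_Z(t,f_Y(s,x))$ and $g_X(P(s,t),x) \approx g_Y(s,g_Z(t,x))$;
- for $P : X \to a$, the equations $f_X(P,x) \approx a(x)$ and $g_X(P,x) \approx x$;
- for $P : X \to \bar a$, the equations $f_X(P,x) \approx x$ and $g_X(P,x) \approx a(x)$.

Substituting a derivation tree of $u\bar v$ for $t$ in the first equation proves $u \approx v$.

For the converse we build a model. Its elements are the reachable configurations, the derivation trees, and one more element $*$. The constant $e$ denotes $\iota$. Each letter acts on configurations as in $E$ and fixes all other elements. Each $P$ builds a derivation tree if its arguments are trees with the required roots, and gives $*$ otherwise. If $t$ is a tree with root $X$, then $f_X(t,x)$ applies to $x$ the unbarred letters of the yield from left to right, and $g_X(t,x)$ applies the barred letters, without their bars, from right to left. For any other $t$, both give $*$.

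The three families of equations hold by these definitions. The first equation holds because the hypothesis asserts only true equations. Finally, $u$ and $v$ have the same value in this model only if $u \approx_E v$. ■

## 5. Learning Deterministic Context-Free Languages

We now suppose that equivalence queries concern only the language of an automaton. A hypothesis is a context-free grammar over the input alphabet $\Delta$, and a counter-example is an ordinary input word.

Let $M$ be a deterministic pushdown automaton in the standard normal form in which $\epsilon$-moves only pop. Every deterministic context-free language has such an automaton (see Valiant, 1973). Each *mode*, meaning a pair of a state and a top symbol, either has one popping $\epsilon$-move or is a reading mode. A bottom marker is never removed. A word is accepted if it leads, after all pending $\epsilon$-moves, to an accepting reading mode.

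We view $M$ as a pushdown presentation $E_M$ over $\Sigma := \Delta \cup \{\circ, \#\}$, with sinks *yes* and *no*.

- In a mode with an $\epsilon$-move, $\circ$ performs that move and every other letter leads to *no*.
- In a reading mode, $\circ$ changes nothing. An input letter performs its move, or leads to *no* if it has none. The letter $\#$ leads to *yes* if the mode is accepting and to *no* otherwise.

An equation query for $E_M$ asks whether two runs of $M$, driven one step at a time, end in the same configuration. If $M$ has no $\epsilon$-moves, the letter $\circ$ can be omitted.

**Theorem 9** *A context-free grammar for $L(M)$ can be learned from equation queries for $E_M$ and equivalence queries for $L(M)$. The guarantees are those of Theorem 5, with a polynomial in the size of $M$, the length $m$ of the longest counter-example, and $\log(1/\eta)$.*

**Proof** The size $n$ of $E_M$ is polynomial in that of $M$. For $w \in \Delta^*$, obtain $pad(w)$ by inserting $\circ$ before each letter and at the end for as long as doing so changes the configuration. Equation queries suffice to compute it. Each inserted $\circ$ pops a symbol, so $|pad(w)| = O(n(|w|+1))$.

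First pose a grammar for the empty language. If it is rejected, we obtain some $w_0 \in L(M)$, and $u_0 := pad(w_0)\#$ is a name of *yes*. Now run the algorithm of Section 4. In place of each hypothesis $G$, pose a grammar $G'$ for the language obtained by erasing $\circ$ from

$$\{\, u \in (\Delta \cup \{\circ\})^* \mid G \text{ generates } u\#\bar u_0 \,\}.$$

The usual product with a finite transducer constructs $G'$ in polynomial time. We stop if $G'$ is accepted. Otherwise we convert the counter-example $w = a_1 \cdots a_j$ into one for $G$.

If $w$ is positive, then $pad(w)\#\bar u_0$ is a positive counter-example for $G$.

If $w$ is negative, then $G$ generates a word in the regular set $\circ^* a_1 \circ^* \cdots a_j \circ^* \#\bar u_0$, and every such word is a false equation. This word may be exponentially long. However, the emptiness test for the intersection of $G$ with this set provides a derivation with polynomially many distinct subtrees. We store their yields with the lengths of the blocks of $\circ$ in binary. From a configuration of length $q$, at most $q$ consecutive letters $\circ$ have any effect. So each walk can be followed in polynomial time, skipping the rest of a block once the configuration stops changing. Lemma 6 therefore still applies.

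When naming the configurations of a witness, we omit each $\circ$ that has no effect. A witness used in a promotion has ends whose names have length polynomial in $n$ and $m$. Its label has polynomially many letters other than $\circ$, and each remaining $\circ$ pops a symbol. So the number of its distinct configurations, and the lengths of their names, are polynomial in $n$ and $m$, independently of the size of $G$.

The size estimates of Section 4.4 thus hold with $m$ replaced by a polynomial in $n$ and $m$. Lemma 7 and the bound on the number of phases are unchanged. ■

## 6. Limits of Learning With Hidden Symbols

### 6.1 The Need for Invented Symbols

Our hypotheses use nonterminals or hidden symbols. Some such device is necessary, whatever the running time.

**Proposition 10** *There is a pushdown theory that is not the set of ground consequences of any finite set of equations over the visible signature.*

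**Proof** Let $\Sigma := \{a,b,c,d\}$, $\Gamma := \{o,p,q,s,f\}$ and $\iota := o$. Take the rules

$$xoa \approx xp, \quad xod \approx xq, \quad xpb \approx xsp, \quad xqb \approx xsq, \quad xpc \approx xf, \quad xqc \approx xf,$$

and send every other pair of a top symbol and a letter to a sink $k$. For each $j$, the set $\{ab^jc, db^jc\}$ is an equivalence class, while $ab^j \not\approx_E db^j$.

Suppose a finite set of visible equations has these ground consequences, and let $j$ exceed the size of each equation. Then one application of some equation turns one of $ab^jc$ and $db^jc$ into the other. If a variable occurs on only one side of that equation, substituting a name of $k$ for it shows that both words name $k$, which is false. Otherwise the equation is ground or has the form $xu \approx xv$. In the second case $x$ must be instantiated by $e$, since the two words have different first letters. In both cases the instance used is $ab^i \approx db^i$ for some $i < j$, which is false. ■

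### 6.2 Two Stacks

A *two-stack presentation* is defined like a pushdown presentation, except that its configurations other than sinks have the form $q(\sigma,\sigma')$, where $q$ is a hidden binary symbol. Its rules are $q(x\ell,x'\ell')\,a \approx q'(xr,x'r')$ and $q(x\ell,x'\ell')\,a \approx k$. The word problem is still solvable in polynomial time. The following is a standard type of cryptographic reduction (compare Angluin and Kharitonov, 1995). The additional point is to keep equation queries from revealing the computation.

**Theorem 11** *If one-way functions exist, then no algorithm learns two-stack theories with the guarantees of Theorem 5, for any class of hypotheses that can be evaluated in polynomial time.*

**Proof** If one-way functions exist, there is a polynomial-time computable family $f_s : \{0,1\}^j \to \{0,1\}$, with $s \in \{0,1\}^j$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_s$ for random $s$ from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999).

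Two stacks simulate a Turing tape. So, for a polynomial $t = t(j)$, there is a two-stack presentation of polynomial size over $\{0,1,\circ,\#\}$ that behaves as follows. It reads and stores a word $y \in \{0,1\}^j$. It computes $f_s(y)$ while reading $\circ^t$, and on the last of these letters it enters *yes* if $f_s(y) = 1$ and *no* otherwise. Until then it retains the input bits and counts in its state the letters read. The letter $\#$ leads from every non-sink configuration to *yes*. Any other departure from the pattern leads to *no*.

Distinct proper prefixes of the words $y\circ^t$ reach distinct non-sink configurations. Every other word reaches a sink that is determined by at most one value of $f_s$. So an equation query can be answered with at most two calls to $f_s$.

Given a learner, run it up to its time bound for $\eta = 1/2$ and $m = j+t+1$, treating its output as a last equivalence query. At each equivalence query, test the hypothesis on the equations $y\circ^t \approx \#$ for $j$ random words $y$. If it misclassifies one, return that equation as the counter-example. If not, stop and accept.

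With oracle $f_s$, this procedure accepts with probability at least $1/2$. With a random function, all test points are new except with negligible probability, and a test on new points is passed with probability $2^{-j}$. So it accepts with negligible probability, a contradiction. ■

## 7. Conclusion & Future Work

Ground equation queries and counter-examples suffice to learn, in polynomial time, every theory of unary operations that rewrite the top of one hidden stack. The same method learns the languages of deterministic pushdown automata, while a second stack makes learning cryptographically hard. The degree of our polynomial is large, and we have not tried to reduce it.

Several questions remain. We do not know whether the single random choice in each phase can be removed, or whether the method extends to visible symbols of higher arity. Our equation queries also compare the configurations of a particular automaton, with its $\epsilon$-moves taken one at a time. We have not treated the oracle that identifies all configurations accepting the same language. There a single wall may meet infinitely many disjoint regions, so Lemma 2 would need a replacement.

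## References

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987a.

Dana Angluin. Learning k-bounded context-free grammars. Technical Report YALEU/DCS/RR-557, Yale University, 1987b.

Dana Angluin and Michael Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

Franz Baader and Tobias Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.

Véronique Bruyère, Guillermo A. Pérez, and Gaëtan Staquet. Learning realtime one-counter automata. In *TACAS*, 2022.

Didier Caucal. On the regular structure of prefix rewriting. *Theoretical Computer Science*, 106(1):61–86, 1992.

Benjamin Caulfield and Ashish Tiwari. Exact learning of equational theories. Manuscript.

Alexander Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI*, 2010.

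Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

Hiroki Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

Prince Mathew, Vincent Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525, 2025.

Jakub Michaliszyn and Jan Otop. Learning deterministic visibly pushdown automata under accessible stack. In *MFCS*, 2022.

David E. Muller and Paul E. Schupp. The theory of ends, pushdown automata, and second-order logic. *Theoretical Computer Science*, 37:51–75, 1985.

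Yasubumi Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76(2–3):223–242, 1990.

Ehud Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

Rani Siromoney, D. Gnanaraj Thomas, K. G. Subramanian, and V. Rajkumar Dare. Thue systems and DNA: a learning algorithm for a subclass. In *ALT*, pages 314–327, 1993.

Leslie G. Valiant. *Decision Procedures for Families of Deterministic Pushdown Automata*. PhD thesis, University of Warwick, 1973.

## Appendix

**Lemma 1** Let $z \in \gamma R$. (a) If $z \cdot a$ is defined, then either $z \cdot a \in \gamma S$, or $z \cdot a \in \gamma R$ and $\tau_{\gamma,\delta}(z) \cdot a = \tau_{\gamma,\delta}(z \cdot a)$ for every $\delta$. Hence translations map walks within a region to walks with the same label. (b) If a step in either direction joins $z$ to a configuration outside $\gamma R$, then $z \in \gamma B$.

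**Proof** Both parts are immediate if $z$ is a sink. So let $z = \gamma\alpha$ with $\alpha \in \Gamma^* \setminus S$.

(a) Let $\ell$ be the word of the rule that applies. If $|\ell| > |\alpha|$, then $\alpha$ is a proper suffix of $\ell$, contrary to $\alpha \notin S$. So $\alpha = \beta\ell$ for some $\beta$, and the same rule applies to $\delta\alpha$. The two results are either the same sink or the words $\gamma\beta r$ and $\delta\beta r$. The word $\gamma\beta r$ is in $\gamma S$ if $\beta r \in S$, and in $\gamma R$ otherwise. The statement about walks follows by applying this to each step.

(b) Suppose first that $z \cdot a \notin \gamma R$. By the proof of (a), $\alpha = \beta\ell$ with $\beta r \in S$. Then $\beta$ is a factor of the left-hand word of some rule, so $\alpha \in B$.

Now suppose that $z = z' \cdot a$ with $z' \notin \gamma R$. Write $z' = \sigma\ell$ and $z = \sigma r$. If $|\sigma| \le |\gamma|$, then $\alpha$ is a suffix of $r$, so $\alpha \in B$. Otherwise $\sigma = \gamma\beta$ and $\alpha = \beta r$. Here $\beta\ell \in S$, because $z' \notin \gamma R$. So $\beta$ is again a factor of a left-hand word, and $\alpha \in B$. ■

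**Lemma 2** (a) If $\gamma \in F$, then every wall in $\gamma R$ is a sink. (b) Every excursion lies within $\gamma R$ for some $\gamma \in F$. It runs from $\gamma\alpha$ to $\gamma\alpha'$, where $\alpha,\alpha' \in B$ are not both sinks. In particular, one of its ends is not a wall.

**Proof** (a) A wall in $\gamma R$ that is not a sink would have $\gamma$ as a prefix, but $\gamma \notin T$.

(b) The set $T$ is prefix-closed and contains $\epsilon$. So each word outside $T$ has exactly one prefix in $F$, namely its shortest prefix outside $T$. A configuration outside the core is such a word. If $\gamma$ is its prefix in $F$, then it lies in $\gamma R \setminus \gamma B$, and by Lemma 1(b) all its neighbours lie in $\gamma R$. Hence consecutive interior configurations of an excursion have the same $\gamma$, and the whole excursion lies within $\gamma R$.

An end of the excursion is in $C \cap \gamma R$. If it is a sink, it is in $\gamma B$. If it is a word, then it is not in $T$ and its only prefix in $F$ is $\gamma$. It is therefore in $\gamma S \cup \gamma B$, and so in $\gamma B$, because $\gamma S$ is disjoint from $\gamma R$.

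A walk consists of two runs starting at its ends. If both ends were sinks, all its configurations would be sinks, and so would be in the core. Thus some end of the excursion is not a sink, and by (a) it is not a wall. ■

**Lemma 3** Every witness against a production that is faithful at $\delta$ visits an element of $\delta S \setminus \Lambda$.

**Proof** Let the production be $[z,z'] \to [\lambda,\lambda']$, let $\gamma \in F$ be as in the definition of faithfulness, and let $\pi$ be the witness.

Suppose $\pi$ lies within $\delta R$. By Lemma 1(a), $\tau_{\delta,\gamma}(\pi)$ is a walk from $z$ to $z'$ with the same label. A wall in its interior would be a sink by Lemma 2(a), and so would also be in the interior of $\pi$. The translated walk is therefore clear, which contradicts the fact that $\pi$ is a witness.

So one of the two runs that make up $\pi$ leaves $\delta R$. Both start in $\delta R$, at $\lambda$ and at $\lambda'$. By Lemma 1(a), the first configuration of that run outside $\delta R$ is in $\delta S$. It is not an end of $\pi$, and $\pi$ is clear, so it is not a wall. ■

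**Lemma 4** Suppose each wall $\lambda$ has a name $u_\lambda$, and let $h := \sum_{\lambda \in \Lambda}(|u_\lambda|+1)$. Then $|D| \le 6n^6h^2$.

**Proof** We have $|\iota| + 1 \le n$, and a step lengthens a configuration by at most $n$. So each wall $\lambda$ that is not a sink satisfies $|\lambda| + 1 \le n(|u_\lambda|+1)$. This gives $|T| \le nh$, $|U| \le nh$ and $|F| \le n^2h$. Therefore

$$|D| \le |K| + |T| + |F|\,(|S| + |B| + |U|) \le n + nh + n^2h\,(n^4 + 2n + nh) \le 6n^6h^2. \quad ■$$
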